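# A short convergence proof for two-timescale SPSA on hidden Markov models, with two counterexamples

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the convergence theorem of Bhatnagar, Fu, Marcus and Bhatnagar for the algorithm SPSA-1. Their argument takes for granted that the critical set is stable for the gradient flow. Ours gives their conclusion under that hypothesis, and also whenever the set of critical values has empty interior. A counterexample shows that some such hypothesis is needed. A second counterexample shows that their theorem for SPSA-2 fails even for a linear cost. We prove that SPSA-2 does converge if each perturbation is held fixed over a block of updates.

## 1. Introduction

The long run average cost of a stochastic system can often be estimated by simulation when its gradient cannot. Simultaneous Perturbation Stochastic Approximation (SPSA), due to Spall (1992), builds a gradient estimate from just two simulations. Bhatnagar *et al.* (2001), henceforth BFMB, combined it with the two-timescale schemes of Bhatnagar and Borkar (1997, 1998) to obtain the algorithms SPSA-1 and SPSA-2. Their Theorems 4.2 and 4.5 state that, for a small enough perturbation size, each algorithm converges almost surely (a.s.) to a prescribed neighborhood of the critical set $K$.

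Their analysis of SPSA-1 first identifies the a.s. limits of random occupation measures, using martingales and a compactification of the state space. It then compares the iterates with a projected ordinary differential equation (o.d.e.) and applies a perturbation lemma of Hirsch (1989). The details of this second part are left to a technical report.

Later work treats parts of the problem in general form. Tadić and Doucet (2017) analyze biased gradient search through chain recurrence. They assume a locally Lipschitz gradient and, for Markov noise, a regular solution of the Poisson equation; neither is assumed here. Borowski and Miasojedow (2025) give a detailed o.d.e. argument for projection onto a box when the bias vanishes. Bolte *et al.* (2024) treat persistent deterministic errors for semialgebraic costs.

Our proof rests on two simplifications. First, only the *conditional mean* of each block average has to be identified, because its fluctuation can be absorbed into the martingale noise that SPSA already has. This removes the need for the occupation measure theorem (Theorem 4.1 of BFMB). Second, on a box, a short run of noisy projected steps is close to a *single* projected gradient step. This gives a descent inequality directly, and no tracking theorem or perturbation lemma is needed.

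Neither theorem of BFMB can be proved exactly as printed, because both are false in that form. We establish the following.

- **SPSA-1.** The full conclusion holds if $K$ is stable, which BFMB assert and use but do not list as an assumption. It also holds if the critical values have empty interior. With neither hypothesis, the iterates still spend most of their time near $K$ (Theorem 4.1), but convergence can fail (Proposition 5.2).
- **SPSA-2.** The conclusion can fail even when both hypotheses hold (Proposition 5.1). It holds for a modified algorithm, under the assumptions used for SPSA-1 (Theorem 4.2).

The individual devices are known. Lemma 4.1 combines the Krylov–Bogolyubov argument with Foster's hitting time bound (see Meyn and Tweedie, 1993). Lemma 4.2 is a discrete form of the Lipschitz property of the Skorokhod map (see Kruk *et al.*, 2007). Grouping steps into windows appears in Bertsekas and Tsitsiklis (2000) and Qiu *et al.* (2024). Noncritical levels serve as barriers in Nurminskii (1972), Benaïm (1999) and Bolte *et al.* (2024).

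Section 2 states the model and assumptions, and Section 3 recalls the algorithms. Section 4 contains the whole convergence proof. Section 5 gives the counterexamples, the longer of which is verified in the Appendix. Section 6 concludes.

## 2. The optimization problem

Let $S(j)=(X(j),Y(j))$ be a Markov chain on a Euclidean space, with hidden component $X$ and transition kernel $P_\theta$. For each $\theta$ the chain is ergodic; we use only that it has a unique invariant law $\mu_\theta$. The cost $h$ is a bounded continuous function of $Y$, which we regard as a function of $S$. The aim is to minimize
$$J(\theta)=\int h\,d\mu_\theta \quad\text{over}\quad C=\prod_{i=1}^N[\theta_{i,\min},\theta_{i,\max}].$$
The algorithms simulate slightly outside $C$, so the model and the assumptions refer to a box $C'$ containing $C$ in its interior.

A $C'$-valued sequence $\{\tilde\theta_j\}$ is an *M-sequence* if $(S(j),\tilde\theta_j)$ is adapted to a filtration $\{\mathcal G_j\}$ and the law of $S(j+1)$ given $\mathcal G_j$ is $P_{\tilde\theta_j}(S(j),\cdot)$. We write $\|\cdot\|$ for the sup norm, which also defines "dist", and $|\cdot|$ for the Euclidean norm.

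**Assumptions**

- **(A1)** $J$ is continuously differentiable.
- **(A2)** $(\theta,s)\mapsto P_\theta(s,\cdot)$ is weakly continuous.
- **(A3)** There are a continuous $V\ge0$ tending to infinity at infinity, a compact set $B$ and $\epsilon_0>0$ such that, under any M-sequence, $\sup_jE[V(S(j))^2]<\infty$ and
$$E[V(S(j+1))\mid\mathcal G_j]\le V(S(j))-\epsilon_0\quad\text{when } S(j)\notin B.$$

For SPSA-2, BFMB replace (A2) by **(A2′)**: if $f$ is continuous and vanishes at infinity, then $P_\theta f$ vanishes at infinity, uniformly in $\theta$.

BFMB name no initial law in (A3). We read it as holding for the initial laws actually used and for all compactly supported ones. Their proof also needs such uniformity in the initial state, when it infers from (A3) that $P_\theta V-V$ is upper semicontinuous on the whole state space.

Let $\pi=(\pi_1,\dots,\pi_N)$ be the projection onto $C$, and put
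$$K=\{\theta\in C:\pi(\theta-\nabla J(\theta))=\theta\},\qquad K^\eta=\{\theta\in C:\operatorname{dist}(\theta,K)\le\eta\}.$$
The nonempty compact set $K$ consists of the equilibria of the projected o.d.e.
$$\dot y=\lim_{t\downarrow0}\frac{\pi(y-t\nabla J(y))-y}{t}.\tag{1}$$
(BFMB describe $K$ as this set, although their formula omits the minus sign. Our counterexamples work with either sign.)

**Condition (S).** At least one of the following holds.

- **(S1)** $J(K)$ has empty interior.
- **(S2)** For each $\eta>0$ there is $\rho>0$ such that every absolutely continuous solution of (1) starting in $K^\rho$ stays in $K^\eta$.

**Remark.** BFMB apply Hirsch's lemma to $K$, and before their Lemma 4.5 they declare $K$ asymptotically stable. This includes (S2). Condition (S1) holds if $J$ is convex or $K$ is countable. It also holds if $J$ is of class $C^N$, and hence always when $N=1$. To see this, apply to each open face of $C$ the theorem of Morse (1939) that the critical values of a $C^n$ function of $n$ variables form a null set.

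## 3. Two-timescale SPSA algorithms

### 3.1. Step sizes and perturbations

Let $a(0)=b(0)=1$, $a(n)=1/n$ and $b(n)=n^{-\alpha}$, where $1/2<\alpha<1$. Set $n_0=1$, and let $n_{m+1}$ be the least integer for which
$$\beta_m:=\sum_{j\in I_m}a(j)\ge b(m),\qquad I_m:=\{n_m+1,\dots,n_{m+1}\}.$$
Write $T_m=n_{m+1}-n_m$. Then
$$b(m)\le\beta_m\le\log\frac{n_{m+1}}{n_m}\le\frac{T_m}{n_m},\qquad 1-\frac{n_m}{n_{m+1}}\le\beta_m\le b(m)+\frac1{n_m}.$$
The first chain shows that $n_m$ grows faster than any power of $m$, and that $T_m\ge n_mb(m)$. Consequently
$$\sum_m\beta_m=\infty,\quad\sum_m\beta_m^2<\infty,\quad\sum_m\frac1{T_m}<\infty,\quad\frac{n_{m+1}}{n_m}\to1,\quad\frac{n_{m+1}^\alpha}{T_m}\to0.\tag{2}$$
Since $n_{m+1}/n_m\to1$, the $a(j)$-weighted mean over $I_m$ of numbers bounded by $\|h\|$ differs from their plain mean by at most a deterministic $o(1)$.

Each perturbation vector $\Delta$ is drawn independently of the past. Its components are i.i.d., have mean zero, lie in a fixed compact set, and satisfy $E[\Delta_i^{-2}]\le\bar K$ (Condition (B) of BFMB). The constant $\delta>0$ is small enough that $C\pm\delta\Delta\subset C'$. Both algorithms run two simulations $S^+$ and $S^-$, driven by independent noise.

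### 3.2. The algorithms

**SPSA-1.** At the instants $j\in I_m$, the simulation $S^\pm$ uses the parameter $\theta(m)\pm\delta\Delta(m)$. The update is
$$\theta(m+1)=\pi(\theta(m)-\beta_mg_m),\qquad g_{m,i}=\frac{H_m^+-H_m^-}{2\delta\Delta_i(m)},\tag{3}$$
where $H_m^\pm=\beta_m^{-1}\sum_{j\in I_m}a(j)h(S^\pm(j))$.

**SPSA-2.** Fix $L\ge1$. At the instants $nL,\dots,nL+L-1$, the simulation $S^\pm$ uses the parameter $\theta(n)\pm\delta\Delta(n)$. Set $Z_0^\pm=0$, and obtain $Z_n^\pm$ from $Z_{n-1}^\pm$ by applying in turn the maps
$$z\mapsto z+b(n-1)\big(h(S^\pm(nL+r))-z\big),\qquad r=0,\dots,L-1.\tag{4}$$
The update is
$$\theta_i(n+1)=\pi_i\Big(\theta_i(n)-a(n)\frac{Z_n^+-Z_n^-}{2\delta\Delta_i(n)}\Big).\tag{5}$$

BFMB draw a new $\Delta(n)$ for every $n$. By **held SPSA-2** we mean the same recursion with one perturbation, drawn when $n=n_m+1$, used for all $n\in I_m$.

## 4. Convergence analysis

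Assumptions (A1)–(A3) are in force throughout this section.

### 4.1. Convergence analysis of SPSA-1

The first lemma contains everything we need about the Markov chain.

**Lemma 4.1.** *For every $\varepsilon>0$ there are $\rho>0$ and $c<\infty$ such that*
$$\Big|E\sum_{j<T}\big(h(S(j))-J(\theta)\big)\Big|\le\varepsilon T+c\,(1+V(s))$$
*whenever $\theta\in C'$, $S(0)=s$, and the M-sequence satisfies $\|\tilde\theta_j-\theta\|\le\rho$ for $j<T$.*

**Proof.** We first prove the bound $\varepsilon T+c$ for $s\in B$. If it is false, then for each $k$ some controlled chain, with data $\theta_k$, $s_k\in B$ and $T_k$, violates it for $\rho=1/k$ and $c=k$. Since $h$ is bounded, $T_k\to\infty$.

The numbers $\sup_jE[V(S(j))^2]$ for these chains are bounded in $k$. Otherwise, pass to a subsequence whose $k$th number exceeds $4^k$, and run its $k$th chain with probability $2^{-k}$. This is an M-sequence started in $B$ that violates (A3).

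The laws $\nu_k=T_k^{-1}\sum_{j<T_k}\operatorname{Law}(S(j))$ are therefore tight. Along a subsequence, $\nu_k\to\nu$ weakly and $\theta_k\to\theta$. For bounded continuous $f$, (A2) and tightness give
$$\int(P_\theta f-f)\,d\nu=\lim_k\frac1{T_k}E\sum_{j<T_k}(P_{\tilde\theta_j}f-f)(S(j))=\lim_k\frac{Ef(S(T_k))-f(s_k)}{T_k}=0.$$
Thus $\nu=\mu_\theta$, and $\int h\,d\nu_k-J(\theta_k)\to0$, a contradiction.

For general $s$, let $\tau$ be the hitting time of $B$. Summing the drift inequality gives $\epsilon_0E[\tau\wedge T]\le V(s)$. So the terms with $j<\tau$ contribute at most $2\|h\|V(s)/\epsilon_0$. The first part, applied conditionally on $\mathcal G_\tau$, bounds the remaining terms. ∎

**Lemma 4.2.** *If $x_{n+1}=\pi(x_n+u_n)$, $x'_{n+1}=\pi(x'_n+u'_n)$ and $x_0=x'_0$, then*
$$\|x_n-x'_n\|\le\max_{0\le k\le n}\Big\|\sum_{j=k}^{n-1}(u_j-u'_j)\Big\|.$$

**Proof.** Work in one coordinate. Projection onto an interval is nondecreasing and 1-Lipschitz, so $x_{n+1}-x'_{n+1}=\lambda_n(x_n-x'_n+u_n-u'_n)$ for some $\lambda_n\in[0,1]$. By induction, $x_n-x'_n$ is a convex combination of the displayed sums, including the empty one. ∎

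Now consider a deterministic recursion in $C$,
$$x_{n+1}=\pi\big(x_n-\gamma_n(\nabla J(x_n)+w_n)\big),\qquad0<\gamma_n\to0,\quad\sum_n\gamma_n=\infty.\tag{6}$$
We impose a noise condition of the type used by Kushner and Clark (1978), allowing a bias $\varepsilon$. For some sequence $r_k\to0$,
$$\Big\|\sum_{j=k}^{l}\gamma_jw_j\Big\|\le\varepsilon\sum_{j=k}^{l}\gamma_j+r_k\qquad\text{for all }k\le l.\tag{7}$$

**Lemma 4.3.** *For every $\eta>0$ there is $\varepsilon>0$, depending only on $\eta$, $J$ and $C$, such that (6) and (7) imply:*

*(a) $\displaystyle\limsup_n\frac{\sum_{j<n}\gamma_j\mathbf 1\{x_j\notin K^\eta\}}{\sum_{j<n}\gamma_j}\le\eta$;*

*(b) if Condition (S) holds, then $x_n\in K^\eta$ for all large $n$.*

**Proof.** Let $\varepsilon\le1/2$. Discard finitely many indices, so that $\gamma_n\le\varepsilon$ and $r_n\le\varepsilon^2$. Cut the rest into consecutive windows whose step sizes sum to $t_k\in[\varepsilon,2\varepsilon]$, and let $y_k$ be the iterate at the start of window $k$. Within a window, the left side of (7) is at most $3\varepsilon^2$. All $o(\cdot)$ terms in this proof refer to $\varepsilon\to0$, with bounds depending only on $J$ and $C$.

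Apply Lemma 4.2 twice. Comparison with zero increments shows that the iterates from $y_k$ to $y_{k+1}$ stay within $M\varepsilon$ of $y_k$, where $M=2\max_C\|\nabla J\|+2$. Next compare with the increments $-\gamma_n\nabla J(y_k)$. These have constant sign in each coordinate, so their projected steps combine into one. By uniform continuity of $\nabla J$,
$$y_{k+1}=\pi(y_k-t_k\nabla J(y_k))+o(\varepsilon).\tag{8}$$

Let $d_i$ be the distance from the $i$th coordinate of $y$ to the endpoint toward which $-\nabla_iJ(y)$ points. Then
$$\langle\nabla J(y),\,y-\pi(y-t\nabla J(y))\rangle=\sum_i|\nabla_iJ(y)|\min\{t|\nabla_iJ(y)|,d_i\}.$$
Call this quantity $D(y)$ when $t=1$; for $t\le1$ it is at least $tD(y)$. The function $D$ is continuous, nonnegative, and zero exactly on $K$. A first-order expansion and (8) give
$$J(y_{k+1})\le J(y_k)-\varepsilon D(y_k)+o(\varepsilon).\tag{9}$$
Hence each compact $A\subset C\setminus K$ has a constant $\kappa_A>0$ such that, for all small $\varepsilon$,
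$$y_k\in A\ \Longrightarrow\ J(y_{k+1})\le J(y_k)-\kappa_A\varepsilon.\tag{10}$$
Take $M\varepsilon\le\eta/3$, and call window $k$ *bad* if $\operatorname{dist}(y_k,K)>2\eta/3$. Only bad windows contain iterates outside $K^\eta$.

*Part (a).* On bad windows, $D(y_k)$ is bounded below by a positive constant independent of $\varepsilon$. Since $J$ is bounded, summing (9) shows that the bad windows have upper density $o(1)$. Weighting by $t_k$ at most doubles this density.

*Part (b) under (S1).* Let $A=\{y\in C:\operatorname{dist}(y,K)\ge\eta/3\}$. From a bad window onward, at least $\eta/(3M\varepsilon)$ consecutive $y_k$ lie in $A$. By (10), $J$ then drops by at least $\sigma=\kappa_A\eta/(3M)$, which does not depend on $\varepsilon$. So infinitely many bad windows would force
$$\limsup_k J(y_k)-\liminf_k J(y_k)\ge\sigma.\tag{11}$$

By (S1), some finite set $\Lambda$ disjoint from $J(K)$ meets every open subinterval of $J(C)$ of length $\sigma$. Fix $0<r<\operatorname{dist}(\Lambda,J(K))$, and apply (10) to $\{y\in C:\operatorname{dist}(J(y),\Lambda)\le r\}$. For small $\varepsilon$, the sequence $J(y_k)$ moves by at most $r$ per step, and it decreases whenever it is within $r$ of $\Lambda$. It therefore never crosses a level in $\Lambda$ upward. This contradicts (11).

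*Part (b) under (S2).* Choose $\rho\le\eta/2$ so that solutions of (1) starting in $K^\rho$ stay in $K^{\eta/2}$. Interpolate the $y_k$ linearly, giving window $k$ the duration $t_k$. By (10) and the boundedness of $J$, the $y_k$ keep returning to $K^\rho$, at time intervals bounded by some $T$ independent of small $\varepsilon$. If infinitely many windows are bad, some piece of the path of duration $T$ therefore starts in $K^\rho$ and reaches distance $2\eta/3$ from $K$.

Suppose this happens along a sequence $\varepsilon\to0$. The pieces are $M$-Lipschitz, so a subsequence converges uniformly to a Lipschitz path $y(\cdot)$ that starts in $K^\rho$ and leaves $K^{\eta/2}$. Since $\pi$ is nonexpansive, (8) gives, for all $z\in C$,
$$|y_{k+1}-z|^2\le|y_k-z|^2+2t_k\langle\nabla J(y_k),z-y_k\rangle+o(\varepsilon).$$
Sum over any time interval, pass to the limit, and differentiate. Wherever $\dot y$ exists, we get $\langle\dot y+\nabla J(y),z-y\rangle\ge0$ for all $z\in C$. Thus a coordinate in the interior of its interval has velocity $-\nabla_iJ(y)$. A coordinate at an endpoint has velocity zero, and then $-\nabla_iJ(y)$ does not point inward. So $y(\cdot)$ solves (1), contradicting the choice of $\rho$. ∎

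We can now prove the main result.

**Theorem 4.1.** *Assume (A1)–(A3) and Condition (S). For every $\eta>0$ there is $\bar\delta>0$ such that, for each $\delta\in(0,\bar\delta]$, SPSA-1 a.s. satisfies $\theta(m)\in K^\eta$ for all large $m$. Without Condition (S), the same statement holds with conclusion (a) of Lemma 4.3 instead, for $x_m=\theta(m)$ and $\gamma_m=\beta_m$.*

**Proof.** Let $\mathcal F_m$ be the history up to and including the states $S^\pm(n_m+1)$, before $\Delta(m)$ is drawn. By (A3) and (2), $\sum_mE[V(S^\pm(n_m+1))]/T_m<\infty$. Hence $V(S^\pm(n_m+1))/T_m\to0$ a.s. Since $H_m^\pm$ is within $o(1)$ of the plain mean over its block, Lemma 4.1 gives
$$\big|E[H_m^\pm\mid\mathcal F_m,\Delta(m)]-J(\theta(m)\pm\delta\Delta(m))\big|\le e_m,\tag{12}$$
where $e_m$ is $\mathcal F_m$-measurable and tends to zero a.s.

By (A1), there is $\omega(\delta)$, tending to zero with $\delta$, such that for all $\theta\in C$ and all possible $\Delta$,
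$$\big|J(\theta+\delta\Delta)-J(\theta-\delta\Delta)-2\delta\langle\nabla J(\theta),\Delta\rangle\big|\le2\delta\,\omega(\delta).$$
As in Spall (1992), $E[\Delta_j/\Delta_i]=\mathbf 1\{i=j\}$ and $E|\Delta_i|^{-1}\le\bar K^{1/2}$. Together with (12), these give
$$\limsup_m\big\|E[g_m\mid\mathcal F_m]-\nabla J(\theta(m))\big\|\le\bar K^{1/2}\omega(\delta)\quad\text{a.s.}\tag{13}$$

Moreover, $E[g_{m,i}^2]\le\bar K\|h\|^2/\delta^2$ and $\sum_m\beta_m^2<\infty$. The martingale
$$\sum_m\beta_m\big(g_m-E[g_m\mid\mathcal F_m]\big)\tag{14}$$
is therefore bounded in $L^2$, and it converges a.s.

Take $\varepsilon$ from Lemma 4.3, and choose $\bar\delta$ so that $\bar K^{1/2}\omega(\delta)<\varepsilon$ for $\delta\le\bar\delta$. By (13) and (14), $w_m=g_m-\nabla J(\theta(m))$ satisfies (7) a.s. Lemma 4.3 completes the proof. ∎

### 4.2. Convergence analysis of held SPSA-2

**Theorem 4.2.** *Theorem 4.1 also holds for held SPSA-2, with $\gamma_n=a(n)$.*

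**Proof.** Omit the superscripts $\pm$. All values produced by (4) are bounded by $\|h\|$, and
$$\frac1L\sum_{r<L}h(S(nL+r))-Z_n=\frac{Z_n-Z_{n-1}}{L\,b(n-1)}+O(b(n-1)).$$
Summed by parts over $n\in I_m$, the first term on the right gives $O(n_{m+1}^\alpha)$, which is $o(T_m)$ by (2). So $H_m:=\beta_m^{-1}\sum_{n\in I_m}a(n)Z_n$ is within a deterministic $o(1)$ of the plain mean of $h$ over the $LT_m$ instants of the block.

Define $g_m$ as in (3), using these $H_m^\pm$ and the block's perturbation $\Delta$. Let $\mathcal F_m$ be the history through the first states of the block, before $\Delta$ is drawn. The norms of the unprojected increments in (5) sum, over the block, to at most
$$R_m=\beta_m\|h\|\,\delta^{-1}\max_i|\Delta_i|^{-1}.$$
Since $\sum_mE[R_m^2]<\infty$, we have $R_m\to0$ a.s.

Lemma 4.1 applies, conditionally on $\mathcal F_m$ and $\Delta$, on the event $\{R_m\le\rho\}$. The complementary event is independent of $\mathcal F_m$ and has probability tending to zero. By the Cauchy–Schwarz inequality, it contributes only $o(1)$ to the error in $E[g_m\mid\mathcal F_m]$. Hence (13) holds with $\theta(n_m+1)$ in place of $\theta(m)$, and (14) converges as before.

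Write (5) in the form (6). A complete block contributes $\beta_m\big(g_m-\nabla J(\theta(n_m+1))+o(1)\big)$ to $\sum a(n)w_n$. An incomplete block contributes $O(R_m+\beta_m)$. Thus (7) holds a.s., and Lemma 4.3 applies. ∎

## 5. Counterexamples

In the original SPSA-2, the current perturbation has weight only $O(b(n))$ in $Z_n^\pm$, and $\sum_na(n)b(n)<\infty$. The algorithm can therefore stall.

**Proposition 5.1.** *For every $L\ge1$ there is a model with $C=[0,1]$ and $K=\{0\}$, satisfying (A1), (A2), (A2′), (A3), (S1) and (S2), with the following property. For every $\delta\in(0,1/2]$, SPSA-2 with symmetric $\pm1$ perturbations and $\theta(0)=1/2$ stays in $[1/4,3/4]$ forever with probability at least $0.99$.*

**Proof.** Take $C'=[-1/2,3/2]$ and $\psi(x)=\max\{|x|-2,0\}/2$. Let
$$X(j+1)=\psi(X(j)),\qquad Y(j+1)=\tilde\theta_j+\psi(Y(j)).$$
Let $h(y)=\lambda y$ on $[-2,2]$, with $\lambda>0$ chosen below. Assumptions (A2) and (A2′) are immediate. Assumption (A3) holds with $V(s)=\|s\|$, $B=\{V\le2\}$ and $\epsilon_0=1/2$. For fixed $\theta$, the chain is absorbed at $(0,\theta)$ in finite time. So $J(\theta)=\lambda\theta$, which gives (A1), (S1) and (S2).

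Start both simulations at $(0,0)$, so that $Y(j+1)=\tilde\theta_j$ always. By (4), $U_n=(Z_n^+-Z_n^-)/(2\delta\lambda)$ is a function of $\Delta(0),\dots,\Delta(n)$ that involves neither $\delta$ nor $\lambda$. It satisfies $|U_n|\le1$ and $|U_n-U_{n-1}|\le2Lb(n-1)$. The update is
$$\theta(n+1)=\pi\big(\theta(n)-\lambda a(n)U_n\Delta(n)\big).$$

The series $\sum_na(n)U_{n-1}\Delta(n)$ is an $L^2$-bounded martingale, and $\sum_na(n)|U_n-U_{n-1}|<\infty$. Hence
$$Q=\sup_{k\le l}\Big|\sum_{n=k}^la(n)U_n\Delta(n)\Big|$$
is a.s. finite. By Lemma 4.2, $|\theta(n)-1/2|\le\lambda Q$ for all $n$. Choose $\lambda$ so that $P(\lambda Q\le1/4)\ge0.99$. ∎

**Remark.** The step of BFMB that fails is their Theorem 4.4, in which the averages $Z_n^\pm$ are made to track the cost at the current perturbation. Their experiments are consistent with this diagnosis. With $L=100$ and $\alpha=2/3$, the newest batch has weight $1-(1-b(n-1))^L>1/3$ throughout their 3000 updates. With $L=1$ they report poor performance.

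**Proposition 5.2.** *There are a model with $N=3$ satisfying (A1)–(A3), a number $\eta>0$ and a sequence $\delta_k\downarrow0$ with the following property. For each $k$ and each $\theta(0)\in C$, SPSA-1 with $\delta=\delta_k$ and symmetric $\pm1$ perturbations satisfies*
$$P\Big(\limsup_m\operatorname{dist}(\theta(m),K)\ge2\eta\Big)>0.$$

The proof is in the Appendix. It starts from the discovery of Whitney (1935) that a function can increase along an arc of critical points. Hurley (1995) used this phenomenon to obtain noncritical chain recurrent points of gradient flows. Ríos-Zertuche (2020) closed a fractal arc into a loop and modified the function locally, making a subgradient sequence circulate. We use the same geometry. The additional step is to make the finite differences of SPSA produce the circulating field.

## 6. Conclusions

Convergence of SPSA-1 follows from an averaging estimate in the mean, a comparison of projected recursions, and a descent inequality. The proof covers the stable case on which BFMB rely, as well as every cost whose critical values have empty interior. Assumptions (A1)–(A3) alone keep the iterates near $K$ most of the time, but do not give convergence. SPSA-2 as published can stall, and holding its perturbations over blocks restores convergence. That last result uses (A2); we make no claim for it under (A2′) alone.

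## References

Benaïm, M. (1999) Dynamics of stochastic approximation algorithms, in *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics 1709, Springer, pp. 1–68.

Bertsekas, D.P. and Tsitsiklis, J.N. (2000) Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, **10**, 627–642.

Bhatnagar, S. and Borkar, V.S. (1997) Multiscale stochastic approximation for parametric optimization of hidden Markov models. *Probability in the Engineering and Informational Sciences*, **11**, 509–522.

Bhatnagar, S. and Borkar, V.S. (1998) A two time scale stochastic approximation scheme for simulation based parametric optimization. *Probability in the Engineering and Informational Sciences*, **12**, 519–531.

Bhatnagar, S., Fu, M.C., Marcus, S.I. and Bhatnagar, S. (2001) Two-timescale algorithms for simulation optimization of hidden Markov models. *IIE Transactions*, **33**, 245–258.

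Bolte, J., Le, T., Moulines, E. and Pauwels, E. (2024) Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517.

Borowski, M. and Miasojedow, B. (2025) Convergence of projected stochastic approximation algorithm. arXiv:2501.08256.

Hirsch, M.W. (1989) Convergent activation dynamics in continuous time networks. *Neural Networks*, **2**, 331–349.

Hurley, M. (1995) Chain recurrence, semiflows, and gradients. *Journal of Dynamics and Differential Equations*, **7**, 437–456.

Kruk, Ł., Lehoczky, J., Ramanan, K. and Shreve, S. (2007) An explicit formula for the Skorokhod map on $[0,a]$. *Annals of Probability*, **35**, 1740–1768.

Kushner, H.J. and Clark, D.S. (1978) *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, New York.

Meyn, S.P. and Tweedie, R.L. (1993) *Markov Chains and Stochastic Stability*, Springer, London.

Morse, A.P. (1939) The behavior of a function on its critical set. *Annals of Mathematics*, **40**, 62–70.

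Nurminskii, E.A. (1972) Conditions for the convergence of the algorithms of nonlinear programming. *Kibernetika*, No. 6.

Qiu, J., Ma, B. and Milzarek, A. (2024) Convergence of SGD with momentum in the nonconvex case: a time window-based analysis. arXiv:2405.16954.

Ríos-Zertuche, R. (2020) Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. arXiv:2007.11699.

Spall, J.C. (1992) Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control*, **37**, 332–341.

Tadić, V.B. and Doucet, A. (2017) Asymptotic bias of stochastic gradient search. arXiv:1709.00291.

Whitney, H. (1934) Analytic extensions of differentiable functions defined in closed sets. *Transactions of the American Mathematical Society*, **36**, 63–89.

Whitney, H. (1935) A function not constant on a connected set of critical points. *Duke Mathematical Journal*, **1**, 514–517.

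## Appendix

**Proof of Proposition 5.2.** We use the extension theorem of Whitney (1934) in the following form. Let a function $f$ and a vector field $v$ be continuous on a compact subset of $\mathbb R^3$, with $f(z')-f(z)-\langle v(z),z'-z\rangle=o(|z'-z|)$ uniformly on that set. Then $f$ extends to a compactly supported $C^1$ function whose gradient equals $v$ on the set.

*Step 1: a loop.* Let $C=[-2,2]^3$ and $\ell(\theta)=\theta_1+2\theta_2+4\theta_3$. Identify the plane $\Pi=\ker\ell$ with $\mathbb R^2$ by a linear isometry. Let $x(t)$, $0\le t\le1$, be the von Koch arc from $(0,0)$ to $(1,0)$ in the closed upper half-plane. Its standard parametrization satisfies
$$|t-t'|\le c\,|x(t)-x(t')|^{\log4/\log3}.$$
Let $y(t)$ traverse the lower semicircle from $(0,0)$ to $(1,0)$ at constant speed.

Take a smooth nondecreasing $\varphi$ that equals $0$ near $0$, equals $1$ near $1$, and has $\varphi'(1/2)>0$. Prescribe
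$$f(x(t))=f(y(t))=\varphi(t),\qquad v(x(t))=0,\qquad v(y(t))=\varphi'(t)\,y'(t)/|y'(t)|^2.$$
Whitney's condition holds on the Koch arc because $\log4/\log3>1$, and on the semicircle by smoothness. Near each junction, $f$ is constant and $v=0$. So $f$ extends to $\mathbb R^3$, and $\nabla f(p)\ne0$ at $p=y(1/2)$.

Replace the Koch arc by one of its polygonal approximants and round the corners. This gives a smooth simple closed curve in $\Pi$ through $p$. Orient its unit tangent $\tau$ so that the semicircle is traversed with $t$ decreasing. On the retained part of the semicircle, $\nabla f=-|\nabla f|\tau$. On the rest of the curve, $\nabla f$ is as small as we please if the approximation is fine enough. For each $k$ we thus obtain such a curve $\Gamma_k$, and a smooth function $v_k>0$ on it, with $|\nabla f+v_k\tau|<2^{-k}$ on $\Gamma_k$.

Let $q=q(\theta)$ be the point of $\Gamma_k$ nearest to $\theta$ in the Euclidean norm. It is smooth on a thin tube around $\Gamma_k$. On such a tube, set
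$$W_k(\theta)=\theta-q-v_k(q)\tau(q).\tag{15}$$
Shrink the tube, and patch $W_k$ to a smooth approximation of $\nabla f$ by a cutoff. We obtain a smooth, compactly supported field with $|W_k-\nabla f|\le2^{-k}$ everywhere.

*Step 2: realizing $W_k$ by finite differences.* The map $\ell$ sends the eight vectors $s\in\{\pm1\}^3$ bijectively onto $\{\pm1,\pm3,\pm5,\pm7\}$. Let $\chi$ be smooth, equal to $1$ on $[-1/4,1/4]$, and supported in $(-1/2,1/2)$. Define
$$G_{k,s}(\theta)=f(\theta-\delta_ks)-f(\theta)+\delta_k\langle W_k(\theta-\delta_ks),s\rangle,$$
$$f_k(\theta)=\sum_s\chi\big(\ell(\theta)/\delta_k-\ell(s)\big)\,G_{k,s}(\theta).$$
Put $\delta_0=1$. Since $\nabla f$ is uniformly continuous, we can choose $\delta_k\le\delta_{k-1}/15$ so small that $|G_{k,s}|\le2^{1-k}\delta_k$ and $|\nabla G_{k,s}|\le2^{-k}$. Then $f_k$ has $C^1$ norm $O(2^{-k})$. Hence $J=f+\sum_{k\ge1}f_k$ is bounded and continuously differentiable.

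The $f_k$ are supported in the disjoint sets $\{\delta_k/2<|\ell|<15\delta_k/2\}$. In particular, $\nabla J=\nabla f$ on $\Pi$, so $\eta:=\operatorname{dist}(p,K)/3$ is positive. If $|\ell(\theta)|\le\delta_k/4$, only the cutoff indexed by $(k,s)$ is nonzero at $\theta+\delta_ks$, and it equals $1$ there. For such $\theta$ and every $s$, therefore,
$$J(\theta+\delta_ks)=f(\theta)+\delta_k\langle W_k(\theta),s\rangle.\tag{16}$$

*Step 3: the model.* Let $R=\sup|J|+1$, and take $h(y)=y$ on $[-2R,2R]$. Set
$$X(j+1)=0,\qquad Y(j+1)=J(\tilde\theta_j)+\zeta(j),$$
with $\zeta(j)$ i.i.d. uniform on $[-R,R]$. The average cost is $J$, and (A1)–(A3) hold with $V$ equal to the norm.

Fix $k$ and take $\delta=\delta_k$. Constants may now depend on $k$. The update (3) reads
$$\theta(m+1)=\pi\big(\theta(m)+\beta_mu_m\Delta(m)\big),\qquad u_m=(H_m^--H_m^+)/(2\delta),$$
and $u_m$ is bounded.

*Step 4: reaching $p$.* Condition on $\mathcal F_m$ and $\Delta(m)$. Apart from the first sample of each simulation, whose relative weight tends to zero, the samples in block $m$ are independent and their supports contain $[-1,1]$. So, for large $m$, the following event has positive probability given $\mathcal F_m$: the vector $\Delta(m)$ is a sign vector of $p-\theta(m)$, and $1/2<u_m<1$. On this event,
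$$|\theta(m+1)-p|^2\le|\theta(m)-p|^2-\beta_m|\theta(m)-p|+3\beta_m^2.$$
By (2), a long enough finite run of such steps must enter any given ball around $p$. Hence there are arbitrarily large $m$ at which $\theta(m)$ lies in that ball with positive probability.

*Step 5: circulating forever.* Choose $r\le\eta$ so small that the closed tube of radius $2r$ around $\Gamma_k$ has the following properties.

- It lies in the interior of $C$ and in $\{|\ell|\le\delta_k/4\}$, and (15) holds on it.
- On it, the derivative along $-W_k$ of the arclength position of $q(\theta)$ is at least some $c_1>0$. This is possible because that derivative equals $v_k$ on $\Gamma_k$.

Let $d(\theta)=|\theta-q(\theta)|^2$. If $d(\theta(m))\le r^2$ and $m$ is large, the next step is unprojected and stays in the tube. The first sample of the block has weight $a(n_m+1)=O(\beta_m^2)$, so (16) gives
$$E[\theta(m+1)-\theta(m)\mid\mathcal F_m]=-\beta_mW_k(\theta(m))+O(\beta_m^2).$$
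By (15), $\langle\nabla d,W_k\rangle=2d\ge0$. Taylor's formula now shows that, for a suitable $c_2$,
$$d(\theta(m))+c_2\sum_{j\ge m}\beta_j^2,$$
stopped when $d$ first exceeds $r^2$, is a nonnegative supermartingale. By Step 4, its value at some late starting time is below $r^2/2$ with positive probability. By the maximal inequality, the iterates then satisfy $d\le r^2$ forever with conditional probability at least $1/2$.

Lift the arclength position of $q(\theta(m))$ to $\mathbb R$. Until the stopping time, its increments are $O(\beta_m)$ and have conditional means at least $c_1\beta_m-O(\beta_m^2)$. Its stopped martingale part converges, by (2). So, on the event that stopping never occurs, the position tends to infinity with increments tending to zero. Then $p$ is a limit point of $q(\theta(m))$, and
$$\limsup_m\operatorname{dist}(\theta(m),K)\ge3\eta-r\ge2\eta.\qquad∎$$
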